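# Determining All Integer Vertices of the PESP Polytope with Several Period Times: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lindner and Liebchen proved that every vertex of the polytope of the Periodic Event Scheduling Problem (PESP) is a vertex of the flip polytope, which results from one round of split cuts. We determine how far this extends when period times are taken from a fixed finite set. We assume integer bounds and consider polytopes in the space of periodic tensions.

If the greatest common divisors of the period times form a tree under divisibility, then the worst-case number of rounds is an explicit constant, which is already two for 10 and 60 minutes. In this case, a linear program of quadratic size retains all vertices, and vertices can be recognized in polynomial time. For every other set, e.g., 20, 30 and 60 minutes, all three statements fail (the last one unless P = NP). Some instances with $m$ arcs need $\Omega(m)$ rounds, on some instances every linear relaxation retaining all vertices has extension complexity $2^{\Omega(\sqrt m)}$, and recognizing vertices is coNP-complete.

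**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization; Applied computing → Transportation

**Keywords and phrases** Periodic Event Scheduling Problem, Flip Inequalities, Split Closure, Extended Formulations

## 1 Introduction

The lines of a public transport network rarely share one frequency. A metro running every 10 minutes feeds an hourly train, and buses run every 20 or 30 minutes in between. When Serafini and Ukovich [16] introduced the *Periodic Event Scheduling Problem* (PESP), they therefore also proposed a version in which each arc has its own period time.

For a single period time, Lindner and Liebchen [11] found a striking polyhedral property. Their *flip inequalities* each involve just one cycle, and they describe a polytope $P_{\mathrm{flip}}$ that is in general larger than the integer hull $P_{\mathrm{IP}}$. Still, every vertex of $P_{\mathrm{IP}}$ is a vertex of $P_{\mathrm{flip}}$ [11, Theorem 15]. In other words, if a timetable is uniquely optimal for some linear objective, then the relaxation certifies this for at least one linear objective. Lindner and Masing [12] later identified $P_{\mathrm{flip}}$ as the first split closure of the cycle-based mixed-integer formulation.

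Much of the theory of cycles carries over to several period times. Nachtigall [13] gave a branch-and-bound method, and Galli and Stiller [7] obtained cycle-based formulations from sharp spanning trees. Van Lieshout and Lindner [10] extended these formulations to arbitrary event periods and proved that congruences along cycles still characterize periodic tensions. We refer to [10] for further history, including Haenelt's work on cutting planes. To our knowledge, it has not been studied whether the vertex theorem carries over as well.

In this paper, we settle this question for every finite set $\mathcal T$ of period times. If $\mathcal T$ is *tree-like*, then we find the exact worst-case number of rounds of split cuts after which all vertices of $P_{\mathrm{IP}}$ have become vertices of the relaxation. Splits along single cycles attain this number, and arbitrary splits are no faster. If $\mathcal T$ is not tree-like, then linearly many rounds can be necessary. Moreover, no linear relaxation of polynomial size retains all vertices on all instances, even with additional variables. This holds without complexity assumptions, and it also limits the vertex theorem for a single period time (Corollary 19).

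Our linear bound on the number of rounds builds on the use of Tseitin systems in [3, 6] and on a half-integrality argument from [5]. The exponential bound uses Razborov's corruption lemma [15] in the version of Braun, Fiorini, Pokutta and Steurer [2]. The relaxations in [2] have to satisfy prescribed inequalities. Ours may expose each vertex by any inequality, so we must construct an instance on which every such choice is hard.

Section 2 fixes notation and states the dichotomy. Tree-like sets are treated in Section 3 and all others in Section 4. Section 5 closes with open questions.

## 2 Polyhedral Basics for Several Period Times

### 2.1 Instances and Polytopes

Fix a finite non-empty set $\mathcal T$ of positive integers, and let $\mathcal T^*$ consist of the greatest common divisors of its non-empty subsets. Constants in asymptotic notation may depend on $\mathcal T$. A *$\mathcal T$-instance* consists of

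- a weakly connected loopless digraph $G=(V,A)$ with $m$ arcs,
- a period time $T_a\in\mathcal T^*$ for each $a\in A$,
- bounds $\ell,u\in\mathbb Z^A$ with $0\le u_a-\ell_a<T_a$.

Negative bounds are only a convenience, as both bounds of $a$ can be shifted by $T_a$. We call an arc with bounds $[0,0]$ *fixed*.

▶ **Definition 1.** *Set*

$$
\begin{aligned}
L&:=\{x\in\mathbb Z^A\mid \exists\,\pi\in\mathbb Z^V\ \forall a=(i,j)\in A:\ x_a\equiv\pi_j-\pi_i \bmod T_a\},\\
P_{\mathrm{LP}}&:=\{x\in\mathbb R^A\mid \ell\le x\le u\},\qquad P_{\mathrm{IP}}:=\operatorname{conv}(L\cap P_{\mathrm{LP}}).
\end{aligned}
$$

*The points of $L\cap P_{\mathrm{LP}}$ are the* feasible tensions.

By total unimodularity, real timetables $\pi$ would give the same convex hull. For one period time, these polytopes are affinely isomorphic to those of [11], because slacks and the modulo parameters of cycles are affine functions of $x$.

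### 2.2 Rounds of Split Cuts

Let $L^*:=\{\gamma\in\mathbb R^A\mid\gamma^tx\in\mathbb Z\text{ for all }x\in L\}$. For a simple oriented cycle $C$ with incidence vector $\gamma_C$ and $T_C:=\gcd\{T_a\mid a\in C\}$, we have $\gamma_C/T_C\in L^*$.

▶ **Definition 2.** *Set $P^{(0)}:=P_{\mathrm{LP}}$ and*

$$P^{(r+1)}:=\bigcap_{\gamma\in L^*}\operatorname{conv}\{x\in P^{(r)}\mid\gamma^tx\in\mathbb Z\}.$$

*Define $P^{(r)}_{\mathrm{cyc}}$ likewise, using only the vectors $\gamma_C/T_C$. A polyhedron $Q$ is* vertex-preserving *for a polytope $P$, by default $P_{\mathrm{IP}}$, if $P\subseteq Q$ and each vertex of $P$ is a vertex of $Q$.*

These closures are polytopes [4], and $P_{\mathrm{IP}}\subseteq P^{(r)}\subseteq P^{(r)}_{\mathrm{cyc}}$. For one period time, $P^{(1)}\subseteq P_{\mathrm{flip}}\subseteq P^{(1)}_{\mathrm{cyc}}$ by [12, Theorem 3.1] and [11, Theorem 16]. We prove upper bounds for $P^{(r)}_{\mathrm{cyc}}$ and lower bounds for $P^{(r)}$. They therefore hold whether or not the tensions are declared integer.

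### 2.3 The Dichotomy

▶ **Definition 3.** *For $T\in\mathcal T^*$, let $\mathcal D(T)$ be the set of divisors of $T$ in $\mathcal T^*\cup\{1\}$. We call $\mathcal T$* tree-like *if every $\mathcal D(T)$ is totally ordered by divisibility. In this case,*

$$r(\mathcal T):=\max_{T\in\mathcal T}\,|\{d\in\mathcal D(T)\mid 3d\le T\}|.$$

▶ **Example 4.** We have $r(\{T\})=1$ for $T\ge3$ and $r(\{30,60\})=1$. Further, $r(\{10,60\})=r(\{60,90\})=2$ and $r(\{5,15,30,60\})=3$. The sets $\{20,30,60\}$ and $\{10,15,30\}$ are not tree-like.

The *extension complexity* of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$.

▶ **Theorem 5.** *If $\mathcal T$ is tree-like, then:*

1. *$P^{(r(\mathcal T))}_{\mathrm{cyc}}$ is vertex-preserving for every $\mathcal T$-instance. If $r(\mathcal T)\ge1$, then $P^{(r(\mathcal T)-1)}$ fails to be so for some outerplanar $\mathcal T$-instance.*
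2. *Every $\mathcal T$-instance has a vertex-preserving polytope of extension complexity $O(m^2)$.*
3. *Whether a feasible tension is a vertex of $P_{\mathrm{IP}}$ can be decided in polynomial time.*

*If $\mathcal T$ is not tree-like, then:*

4. *There are arbitrarily large $\mathcal T$-instances where $P^{(r)}$ is vertex-preserving only for $r=\Omega(m)$.*
5. *There are arbitrarily large $\mathcal T$-instances where every vertex-preserving polyhedron has extension complexity $2^{\Omega(\sqrt m)}$.*
6. *Deciding whether a feasible tension is a vertex of $P_{\mathrm{IP}}$ is coNP-complete.*

Items 1–3 follow from Theorems 7–9. Items 4–6 are Theorem 15, Theorem 18 and Corollary 13.

▶ **Remark 6.** The theorem remains true if arc periods must lie in $\mathcal T$ itself. It also remains true in the model of [10], where events have periods in $\mathcal T$ and each arc receives the gcd of the periods of its ends. Both models are special cases of ours, so only the lower bounds need an argument.

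In each of our constructions, all periods divide one $T\in\mathcal T$. Replace an arc of period $\gcd(T,T_1,\dots,T_s)$, $T_i\in\mathcal T$, by a path whose first arc inherits the bounds and whose other arcs are fixed. In the first model, give the arcs of this path the periods $T,T_1,\dots,T_s$. In the second, give these periods to its inner events, and $T$ to all old events. The new coordinates vanish on $P_{\mathrm{LP}}$, and the lattice points on which they vanish form the old lattice $L$. Hence $P_{\mathrm{IP}}$ is unchanged and no $P^{(r)}$ shrinks.

## 3 Tree-Like Period Times

Throughout this section, $\mathcal T$ is tree-like.

### 3.1 Determining the Vertices

List $\mathcal D(T)$ as $1=d_0(T)<d_1(T)<\cdots$, and set $d_j(T):=T$ beyond the end of the list. For a feasible tension $x^*$, let

$$A_j:=\{a\in A\mid x^*_a-d_j(T_a)<\ell_a\ \text{ or }\ x^*_a+d_j(T_a)>u_a\}.$$

Thus $a\in A_j$ means that $x^*_a$ is the least or the greatest element of $(x^*_a+d_j(T_a)\mathbb Z)\cap[\ell_a,u_a]$. The sets $A_j$ increase with $j$, and $A_0$ consists of the arcs at one of their bounds. For $r=r(\mathcal T)$, the divisor $d_r(T_a)$ exceeds $T_a/3$ and is hence at least $T_a/2$. Consequently, $A_r=A$.

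▶ **Theorem 7.** *For tree-like $\mathcal T$ and a feasible tension $x^*$, the following are equivalent:*

1. *$x^*$ is a vertex of $P_{\mathrm{IP}}$.*
2. *For all $j\ge0$ and $a\notin A_j$, the ends of $a$ are joined by an undirected path of arcs in $A_j$ whose periods are multiples of $d_{j+1}(T_a)$.*
3. *$x^*$ is a vertex of $P^{(r(\mathcal T))}_{\mathrm{cyc}}$.*

*In particular, vertices can be recognized in polynomial time.*

**Proof.** (1 ⇒ 2) Suppose that the condition fails for $j$ and $a$. Put $d:=d_j(T_a)$ and $d':=d_{j+1}(T_a)$. As $2d\le u_a-\ell_a<T_a$, we have $d<d'$. Call an element of $\mathcal T^*$ *high* if it is a multiple of $d'$, and *low* otherwise. If $T'$ is high, then the chain $\mathcal D(T')$ starts with $\mathcal D(d')$, so $d_j(T')=d$. If moreover $T''$ is low, then $\gcd(T',T'')$ belongs to this chain and is not a multiple of $d'$, so it divides $d$. A system of congruences is solvable if any two of them are compatible [14]. Hence some integer $t$ is congruent to $d$ modulo all high periods and to $0$ modulo all low periods.

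Let $S$ be the set of events joined to the tail of $a$ by paths of arcs in $A_j$ with high periods. The head of $a$ is not in $S$. Define $h_b:=d$ on arcs of high period entering $S$, $h_b:=-d$ on arcs of high period leaving $S$, and $h_b:=0$ otherwise. The timetable with value $t$ on $S$ and $0$ elsewhere shows that $h\in L$. We have $h_a\ne0$, and the support of $h$ avoids $A_j$. So $x^*\pm h$ are feasible, and $x^*$ is not a vertex.

(2 ⇒ 3) We show by induction that

$$F_j:=\{x\in P^{(j)}_{\mathrm{cyc}}\mid x_a=x^*_a\text{ for all }a\in A_j\}$$

is a face of $P^{(j)}_{\mathrm{cyc}}$. This is clear for $j=0$. If it holds for $j$, then $F':=F_j\cap P^{(j+1)}_{\mathrm{cyc}}$ is a face of $P^{(j+1)}_{\mathrm{cyc}}$.

Let $a\in A_{j+1}\setminus A_j$, and let $C$ be the cycle formed by $a$ and its path. Each point of $F'$ is a convex combination of points $x\in P^{(j)}_{\mathrm{cyc}}$ with $\gamma_C^tx\in T_C\mathbb Z$. Those with positive coefficient lie in the face $F_j$, so they satisfy $x_a-x^*_a\in T_C\mathbb Z\subseteq d_{j+1}(T_a)\mathbb Z$. Since $a\in A_{j+1}$, one of $x_a\ge x^*_a$ and $x_a\le x^*_a$ is therefore valid for $F'$. Thus $F_{j+1}$ is a face of $F'$. Finally, $F_{r(\mathcal T)}=\{x^*\}$.

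(3 ⇒ 1) This follows from $x^*\in P_{\mathrm{IP}}\subseteq P^{(r(\mathcal T))}_{\mathrm{cyc}}$. ◀

The same induction works inside one linear program, as we show in the appendix.

▶ **Theorem 8.** *For tree-like $\mathcal T$, every $\mathcal T$-instance has a vertex-preserving polytope of extension complexity $O(m^2)$.*

### 3.2 An Instance That Needs Every Round

▶ **Theorem 9.** *Let $\mathcal T$ be tree-like with $k:=r(\mathcal T)\ge1$. There is an outerplanar $\mathcal T$-instance such that $P_{\mathrm{IP}}=\{0\}$ and $0$ is not a vertex of $P^{(k-1)}$.*

**Proof.** Let $T$ attain the maximum in Definition 3. Put $d_j:=d_j(T)$ for $j<k$, $d_k:=d_{k+1}:=T$, and $M:=kT$. The events are $0,1,\dots,M^k$. For $0\le j\le k$, the arcs of *level* $j$ are $(iM^j,(i+1)M^j)$, $0\le i<M^{k-j}$. They have period $d_{j+1}$. Arcs of level $0$ are fixed, and arcs of level $j\ge1$ have bounds $[-d_{j-1},d_{j-1}]$. These bounds are admissible, because $2d_{j-1}\le d_j<d_{j+1}$ for $j<k$ and $2d_{k-1}<T$.

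The network is outerplanar. An arc $a$ of level $j\ge1$ forms a cycle with the $M$ arcs of level $j-1$ below it, its *children*. If a feasible tension vanishes on the children, then $d_j$ divides $x_a$, so $x_a=0$. Hence $P_{\mathrm{IP}}=\{0\}$.

*Claim.* Let $0\le r<k$. Suppose that $x$ has at most $1+(k-1-r)T$ non-zero entries, each on an arc of level greater than $r$ and equal to one of its bounds. Then $x\in P^{(r)}$.

For $r=k-1$, the claim yields two opposite non-zero points of $P^{(k-1)}$, supported on the arc of level $k$. This proves the theorem.

The claim is trivial for $r=0$. Let $r\ge1$ and $\gamma\in L^*$. By induction, $x\in P^{(r-1)}$. As $T\mathbb Z^A\subseteq L$, all entries of $\gamma$ are multiples of $1/T$. Let $Z$ be the set of arcs $a$ of level at least $r$ with $\gamma_a\ne0$.

First suppose that $x$ vanishes on some $T$ arcs of $Z$. Put $h_a:=\operatorname{sign}(\gamma_a)u_a$ on these arcs and $h_a:=0$ elsewhere. Then $\gamma^th\ge1$, and $x\pm h\in P^{(r-1)}$ by induction. Each of the two segments from $x$ to $x\pm h$ contains a point on which $\gamma$ is integer, and $x$ lies between these points.

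Otherwise, $|Z|\le(k-r)T<M$, and we show that $\gamma^tx\in\mathbb Z$. Let $\sigma(a)$ be the sum of $\gamma$ over $a$ and its ancestors. For an arc $b$ of level $r$, consider the timetable that is $0$ up to and including the tail of $b$, and $d_r$ afterwards. Its differences are $d_r$ on one arc per level and $0$ elsewhere. Periods below level $r$ divide $d_r$. So $L$ contains the vector that is $d_r$ on $b$ and its ancestors and $0$ elsewhere, and thus $d_r\sigma(b)\in\mathbb Z$.

Every arc of level greater than $r$ has a child outside $Z$, and this child has the same value of $\sigma$. Therefore $d_r\sigma(a)\in\mathbb Z$ for all arcs $a$ of level at least $r$. Taking differences gives $d_r\gamma_a\in\mathbb Z$ for these arcs. All entries of $x$ are multiples of $d_r$, so $\gamma^tx\in\mathbb Z$. ◀

## 4 All Other Period Times

From now on, $\mathcal T$ is not tree-like. Then some $T\in\mathcal T$ has two incomparable divisors in $\mathcal T^*$. Write them as $gp$ and $gq$, where $g\in\mathcal T^*$ is their gcd and $2\le p<q$. The numbers $p$ and $q$ are coprime, and $gpq$ divides $T$. For $\{20,30,60\}$, we have $(g,p,q)=(10,2,3)$.

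### 4.1 Boolean Circuits in Event-Activity Networks

▶ **Definition 10.** *A* system *has integer variables, each with integer bounds that differ by less than $pq$. Variables with bounds $[-1,1]$ are* short. *There are two kinds of constraints:*

- *The variables are partitioned into* bundles, *and variables in the same bundle must be congruent modulo $q$.*
- *There are homogeneous linear congruences modulo $p$. A variable that is not short occurs in at most one of them, and with coefficient $1$.*

*Let $\Lambda$ be the lattice defined by the constraints and $B$ the box defined by the bounds. The* solutions *are the points of $\Lambda\cap B$. The* size *is the number of variables and non-zero coefficients.*

▶ **Lemma 11.** *From a system of size $S$, one can construct in polynomial time a $\mathcal T$-instance with $O(S)$ arcs and an injective linear map $\iota$ such that $\iota(\Lambda)\subseteq L$, $\iota(B)\subseteq P_{\mathrm{LP}}$ and $\iota(\Lambda\cap B)=L\cap P_{\mathrm{LP}}$.*

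The proof is in the appendix. Unless stated otherwise, each new variable starts its own bundle.

For short variables $\xi,\eta$, *imposing $\eta\preceq\xi$* means adding a variable $\zeta\in[1-q,q-1]$ to the bundle of $\xi$, together with the congruence

$$\zeta\equiv\xi-q\eta\pmod p.$$

Consider a solution. If $\xi=0$, then $\zeta=0$ and hence $\eta=0$. If $\xi=\pm1$, then $\zeta\in\{\xi,\xi-q\xi\}$, and hence $\eta\equiv0$ or $\eta\equiv\xi$ modulo $p$. Conversely, the *standard value* $\zeta:=\xi-q\eta$ satisfies both new constraints for all integers $\xi,\eta$. It respects the bounds if $|\xi|\le1$ and $\eta\in\{0,\xi\}$.

▶ **Lemma 12.** *For each Boolean circuit there is a system of linear size, its* module, *with a short* switch *$\xi_0$ and short* inputs *$\xi_1,\dots,\xi_n$, such that:*

1. *In every non-zero solution, $\xi_0=\pm1$, the circuit accepts $(|\xi_1|,\dots,|\xi_n|)$, and $\xi_i\equiv|\xi_i|\,\xi_0\pmod p$ for all $i$.*
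2. *For every accepted $\beta\in\{0,1\}^n$, there is a solution $\langle\beta\rangle$ with $\xi_0=1$ and inputs $\beta$. Its negative is a solution, too.*

**Proof.** Express acceptance by equations $\beta_i+\beta_j=\beta_k$ in bits, where $\beta_0=1$. A negation is $b+\bar b=\beta_0$. A conjunction $c=b\wedge b'$ is given by $c+e=b$, $c+e'=b'$ and $b+e'=f$ with new bits $e,e',f$. The negated output $o$ has to satisfy $o+o=o$.

Take a short variable $\xi_i$ for each bit and impose $\xi_i\preceq\xi_0$ for $i\ge1$. For each equation, impose $\xi_i\preceq\xi_k$, $\xi_j\preceq\xi_k$ and $\xi_i+\xi_j\equiv\xi_k\pmod p$.

If $\xi_0=0$, then all variables vanish. Otherwise, the bits $\beta_i:=|\xi_i|$ satisfy $\xi_i\equiv\beta_i\xi_0\pmod p$. For each equation, we get $\beta_i,\beta_j\le\beta_k$ and $\beta_i+\beta_j\equiv\beta_k\pmod p$, and hence $\beta_i+\beta_j=\beta_k$. For item 2, set $\xi_i:=\beta_i$ for all bits and use standard values. All bounds are symmetric, so the negative is also a solution. ◀

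▶ **Corollary 13.** *If $\mathcal T$ is not tree-like, then it is coNP-complete to decide whether a feasible tension of a $\mathcal T$-instance is a vertex of $P_{\mathrm{IP}}$.*

**Proof.** A non-vertex is certified by at most $m+1$ other feasible tensions, with timetables, whose convex hull contains it. By Lemma 12, the origin is a vertex of the convex hull of the solutions of a module if and only if the circuit is unsatisfiable. Now apply Lemma 11. ◀

We will connect modules so that they exchange bits while their signs remain independent. The next lemma is proved in the appendix.

▶ **Lemma 14.** *Two short variables $\xi,\xi'$ can be* linked *by $O(1)$ new variables and constraints such that:*

1. *Every solution has $|\xi|=|\xi'|$, and the new variables vanish if $\xi=0$.*
2. *The new variables have* standard values, *which are linear forms in $(\xi,\xi')$. They respect the bounds whenever $|\xi|,|\xi'|\le1$. They are integers satisfying the new constraints whenever $\xi,\xi'$ are integers of equal parity.*

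### 4.2 Linearly Many Rounds

We encode an infeasible flow problem modulo $3$. Its local solutions are counted by powers of $3$, which are odd, so the links cannot distinguish their sum from a single solution. A related interplay of two primes appears in [1].

▶ **Theorem 15.** *If $\mathcal T$ is not tree-like, then there are arbitrarily large $\mathcal T$-instances with $P_{\mathrm{IP}}=\{0\}$ for which $0$ is a vertex of $P^{(r)}$ only if $r=\Omega(m)$.*

**Proof.** There are arbitrarily large cubic graphs $K$ with edge expansion at least a constant $\varepsilon>0$ [8]. Let $K$ have $N$ nodes. If all components of $K-U$ have at most $N/2$ nodes, then $\varepsilon(N-|U|)\le3|U|$. So for some constant $c>0$ and all $|U|\le cN$, the graph $K-U$ has a component $K_U$ with more than $N/2$ nodes. Note that $U\subseteq U'$ implies $K_{U'}\subseteq K_U$.

Orient $K$ and choose a node $w_0$. An assignment $\tau$ of values in $\mathbb F_3$ to the edges at a node $w$ is *balanced* if its net outflow is $1$ for $w=w_0$ and $0$ for $w\ne w_0$. At each node $w$, place a module with nine inputs $(e,t)$, where $e$ is an edge at $w$ and $t\in\mathbb F_3$. It accepts exactly the indicator vectors of balanced assignments. For all $e$ and $t$, link the inputs $(e,t)$ at the two ends of $e$. Lemma 11 gives an instance with $m=O(N)$.

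If one module is non-zero in a solution, then so are its neighbors, and hence all modules. They would describe a flow that is balanced everywhere. This is impossible, since net outflows sum to zero. Thus $P_{\mathrm{IP}}=\{0\}$.

For balanced $\tau$ at $w$, let $b_w(\tau)$ be the vector that equals $\langle\tau\rangle$ on module $w$, vanishes on all other modules, and has standard values on the links. By Lemma 14, an integer combination of these vectors lies in $\Lambda$ whenever any two linked inputs have equal parity. In particular, $2b_w(\tau)\in\Lambda$.

Let $\Phi_o$ be the affine space of $\mathbb F_3$-flows that are balanced at all nodes other than $o$. It is non-empty because $K$ is connected. For $|U|\le cN$ and $o\in K_U$, let $\Phi(U)$ be the projection of $\Phi_o$ to the edges meeting $U$. This does not depend on $o$, since the imbalance can be moved along a path in $K_U$. For $\sigma\in\Phi(U)$ and $w\in U$, let $\sigma_w$ be the restriction of $\sigma$ to the edges at $w$.

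*Claim.* If $|U|+r+1\le cN$, $\sigma\in\Phi(U)$, and $x=\sum_{w\in U}\pm b_w(\sigma_w)$ with arbitrary signs, then $\iota(x)\in P^{(r)}$.

Taking $|U|=1$, we obtain two opposite non-zero points of $P^{(r)}$ for all $r\le cN-2$, as required.

For $r=0$, the claim holds because $x\in B$. Let $r\ge1$. For each node $w$, put

$$\Sigma_w:=\{\sigma'_w\mid\sigma'\in\Phi(U\cup\{w\})\text{ extends }\sigma\}.$$

For an edge $e=ww'$, choose $o\in K_{U\cup\{w,w'\}}$. Both $\Sigma_w$ and $\Sigma_{w'}$ are projections of the affine space of flows in $\Phi_o$ that extend $\sigma$. So for each $t$, the numbers of assignments with $\tau_e=t$ in $\Sigma_w$ and in $\Sigma_{w'}$ are both zero or both powers of $3$. They have equal parity. Since $\Sigma_w=\{\sigma_w\}$ for $w\in U$, we conclude that

$$x+\sum_{w\notin U}\ \sum_{\tau\in\Sigma_w}b_w(\tau)\in\Lambda.\tag{1}$$

Now let $\gamma\in L^*$. The linear form $\gamma^t\iota(\cdot)$ is integer on $\Lambda$. It therefore takes values in $\frac12\mathbb Z$ on all $b_w(\tau)$ and on $x$. By induction, $\iota(x)\in P^{(r-1)}$, so nothing remains to be shown if the form is integer on $x$. Otherwise, by (1), it is non-integer on some $b_w(\tau)$ with $w\notin U$ and $\tau\in\Sigma_w$. It is then integer on $x\pm b_w(\tau)$. The images of these two points lie in $P^{(r-1)}$ by induction, applied to $U\cup\{w\}$, and their midpoint is $\iota(x)$. ◀

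### 4.3 No Small Relaxation Retains All Vertices

For a matrix indexed by pairs $(X,Y)$ of $k$-subsets of a set of size $4k-1$, let $E_t$ denote the average over all pairs with $|X\cap Y|=t$.

▶ **Lemma 16** ([2, Lemma 4] with $\epsilon=1/2$)**.** *There is $\delta>0$ such that for all large $k$, every non-negative matrix $M$ of rank one satisfies*

$$\tfrac12E_0[M]-E_1[M]\le2^{-\delta k}\max_{|X\cap Y|\le1}M_{X,Y}.$$

An inequality exposing a vertex may involve all arcs, including those that only evaluate a circuit. We neutralize these arcs by making them zero on average. The tool is additive secret sharing, as in the private circuits of [9].

▶ **Lemma 17.** *Consider a system in* visible *variables $\omega_1,\dots,\omega_n$ without congruences modulo $p$. Let $R=-R\subseteq(\mathbb Z/p\mathbb Z)^n$ be accepted by a nondeterministic circuit of size $S\ge n$. One can add* hidden *variables and constraints, of total size $O(S)$, such that:*

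1. *In every solution, $\omega\bmod p\in R$, or else $\omega\equiv0\pmod p$ and all hidden variables vanish.*
2. *If $\omega$ solves the original system and $\omega\equiv0\pmod p$, then $(\omega,0)$ is a solution.*
3. *If $\omega$ solves the original system and $\omega\bmod p\in R$, then $(\omega,0)$ is a convex combination of solutions.*

**Proof.** Add a short variable $s$. For each $i$, add two groups of $p-1$ short variables $\eta$, and impose $\eta\preceq s$ for each of them. Require that $\omega_i$ is congruent modulo $p$ to the sum of the variables in its two groups.

Next, add a module whose switch is linked to $s$ and which has one input linked to each $\eta$. Further inputs serve as nondeterministic guesses. Its circuit counts, for each $i$, the non-zero inputs belonging to $i$, and tests whether the vector of counts lies in $R$ modulo $p$.

If $s=0$, then all hidden variables vanish and $\omega\equiv0$. Otherwise, $\omega$ is congruent to $s$ times the vector of counts, so $\omega\bmod p\in R$. This proves item 1, and item 2 is clear.

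For item 3, choose $s,s'\in\{\pm1\}$ and $N_1,\dots,N_n\in\{0,\dots,p-1\}$ uniformly and independently. Let $N'_i\in\{0,\dots,p-1\}$ be congruent to $s\omega_i-N_i$. In the two groups of $i$, set the first $N_i$ and the first $N'_i$ variables, respectively, to $s$, and the others to $0$. The vector of counts is congruent to $s\omega$, so the circuit accepts a corresponding input $\beta$, which we choose independently of $s'$. Set the module to $s'\langle\beta\rangle$ and all remaining variables to their standard values. This is a solution.

Each single $N_i$ or $N_i'$ is independent of $s$, so each $\eta$ has mean zero, as does $s$. The module has mean zero due to $s'$. Standard values are linear, so all hidden variables have mean zero. ◀

▶ **Theorem 18.** *If $\mathcal T$ is not tree-like, then there are arbitrarily large $\mathcal T$-instances for which every vertex-preserving polyhedron has extension complexity $2^{\Omega(\sqrt m)}$.*

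**Proof.** *The instance.* Let $k\ge9$ be large, $D:=2p+5$, and $I:=\{1,\dots,4k-1\}$. The visible variables are:

- For each $i\in I$, a *block* of $q(Dk+1)$ variables $v_{ih}\in[-1,q-1]$. All blocks together form one bundle. Hence in each solution, $v$ is constant or has all entries in $\{-1,q-1\}$.
- For each pair $\{i,j\}\subseteq I$, a variable $y_{ij}\in[0,p+1]$.

Write $z_i:=\frac1q\sum_hv_{ih}$. For $Y\subseteq I$, define $b^Y=(z^Y,y^Y)$ by

$$z^Y_i:=D+1-Dk\cdot[i\in Y],\qquad y^Y_{ij}:=[\{i,j\}\subseteq Y],$$

where brackets denote truth values. Call an integer vector $(v,y)$ within the bounds *intended for $Y$* if all entries of $v$ are in $\{-1,q-1\}$, $z_i^Y\le z_i\le Dk$ for all $i$, and $y_{ij}\not\equiv0\pmod p$ for all $\{i,j\}\subseteq Y$. Block $i$ then has $z_i+Dk+1\in[1,2Dk+1]$ entries equal to $q-1$, so $v$ is not constant.

Let $R$ consist of the residues modulo $p$ of all intended vectors and their negatives. A circuit of size $O(k^2)$ can guess the sign, $Y$ and the entries of $v$, count within each block, and verify the conditions. Apply Lemma 17, and let $P$ be the convex hull of the solutions. Lemma 11 gives an instance with $m=O(k^2)$ and $P_{\mathrm{IP}}=\iota(P)$.

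*A family of vertices.* For a $k$-subset $X\subseteq I$, consider

$$g_X:=\sum_{i\in X}z_i+Dk\sum_{\{i,j\}\subseteq X}y_{ij}.$$

Take a solution with $(v,y)\equiv\pm(v',y')\pmod p$, where $(v',y')$ is intended for $Y$. Since $-1\not\equiv q-1\pmod p$, the vector $v$ is not constant. So its entries lie in $\{-1,q-1\}$, and two of them agree exactly if they agree in $v'$. This leaves two cases.

If $v$ arises from $v'$ by exchanging the two values, then $z_i=(q-2)(Dk+1)-z'_i\ge1$ for all $i$, and $g_X>0$. If $v=v'$, put $t:=|X\cap Y|$. As $y_{ij}\ge1$ for all $\{i,j\}\subseteq Y$,

$$g_X\ge k(D+1)-Dkt+Dk\binom t2=k+Dk\,\frac{(t-1)(t-2)}2>0.$$

In all other solutions, the hidden variables vanish and $(v,y)\equiv0\pmod p$. Then $v$ is constant and non-negative, and $y$ has entries in $\{0,p\}$.

Hence $g_X\ge0$ on $P$. The face $g_X=0$ is the cube in which $y_{ij}\in[0,p]$ for $\{i,j\}\not\subseteq X$ and all other variables vanish. Let $x^X$ be its corner with $y_{ij}=p$ for all $\{i,j\}\not\subseteq X$. This is a vertex of $P$.

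*Some points of $P$.* We now work in the subspace where the hidden variables vanish and $v$ is constant on each block, with coordinates $(z,y)$. Let $\bar b$ be the point with all $z_i=Dk$ and all $y_{ij}=p+1$. Each corner of the box $[b^Y,\bar b]$ is the average of an intended vector over all permutations within the blocks. By Lemma 17(3), $[b^Y,\bar b]\subseteq P$.

Fix $X$. For $t\in\{0,1\}$, let $\mu_t$ be the average of $b^Y$ over all $k$-sets $Y$ with $|X\cap Y|=t$. Averaging the boxes gives $[\mu_1,\bar b]\subseteq P$.

Call a vector *outer* if it vanishes on $z_i$ for $i\in X$ and on $y_{ij}$ for $\{i,j\}\subseteq X$. Let $e_i$ be the unit vector of $z_i$, and put $e:=\sum_{i\in X}e_i$. Then

$$\mu_0=x^X+(D+1)e+o_0,\qquad\mu_1=x^X+e+o_1$$

with outer vectors $o_t$. For $\{i,j\}\not\subseteq X$, the $y_{ij}$-entry of $o_t$ lies in $[-p,1-p]$. For $i\notin X$, its $z_i$-entry is

$$\rho_t:=D+1-Dk\,\frac{k-t}{3k-1}.$$

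We have $\rho_0\le2D-Dk/3\le-D$ and $\rho_0/2-\rho_1\ge-D+D(k-2)/6\ge0$. Therefore

$$-Dk\le\rho_1\le\rho_0/2\le-1.$$

For outer $o$, the point $x^X+e+o$ lies in $[\mu_1,\bar b]$ if $o\ge o_1$, the $z$-entries of $o$ are at most $Dk$, and its $y$-entries are at most $1$. Using $1-p\le-p/2\le-1$, we obtain

$$x^X+e+o\in P\quad\text{for }o=-o_1/p,\ \text{ for }o=o_0/2,\ \text{ and for all outer }o\text{ with }\|o\|_\infty\le1.\tag{2}$$

*Exposing inequalities.* Let $Q$ be vertex-preserving. Choose an affine function that is non-negative on $Q$ and vanishes on $Q$ only at $\iota(x^X)$. Let $f_X$ be its composition with $\iota$, and let $\lambda$ be the linear part of $f_X$. By (2) with $o=0$, we have $\lambda(e)>0$. We scale so that $\lambda(e)=1$.

Now (2) yields $\lambda(o_1)\le p$, $\lambda(o_0)\ge-2$, and $|\lambda(o)|\le\|o\|_\infty$ for all outer $o$. Thus

$$\tfrac12f_X(\mu_0)-f_X(\mu_1)\ge\tfrac12(D-1)-(p+1)=1.\tag{3}$$

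If $|Y|=k$ and $|X\cap Y|\le1$, then

$$f_X(b^Y)=D+1-Dk\sum_{i\in X\cap Y}\lambda(e_i)+\lambda(o)$$

for an outer vector $o$ with $\|o\|_\infty\le Dk$. These values are non-negative, so $\lambda(e_i)\le2$ for all $i\in X$. From $\lambda(e)=1$ we then get $\lambda(e_i)\ge-2k$. Hence

$$f_X(b^Y)\le4Dk^2\quad\text{whenever }|X\cap Y|\le1.\tag{4}$$

*Counting.* Let $Q$ have extension complexity $s$. By the factorization theorem [2, Theorem 1], any matrix of slacks of points of $Q$ in inequalities valid for $Q$ is a sum of at most $s+1$ non-negative matrices of rank one. Apply this to $M_{X,Y}:=f_X(b^Y)$, where $X,Y$ range over the $k$-subsets of $I$. Each summand obeys the bound (4). By (3) and Lemma 16,

$$1\le\tfrac12E_0[M]-E_1[M]\le(s+1)\cdot4Dk^2\cdot2^{-\delta k}.$$

So $s=2^{\Omega(k)}=2^{\Omega(\sqrt m)}$. ◀

Theorem 18 has a consequence for the ordinary PESP. If parallel arcs model repetitions of one activity and carry equal weights, then the objective depends only on the sum of their tensions. After passing to these sums, small vertex-preserving relaxations need no longer exist.

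▶ **Corollary 19.** *Fix a period time $T$ with two distinct prime factors. There are arbitrarily large PESP instances with the single period $T$, and partitions of their $m$ arcs into classes of parallel arcs, with the following property. For the image of $P_{\mathrm{IP}}$ under summation within the classes, every vertex-preserving polyhedron has extension complexity $2^{\Omega(\sqrt m)}$.*

**Proof.** Apply Theorem 18 to $\{p,q,T\}$, where $p,q$ are distinct primes dividing $T$. Replace each arc $a=(i,j)$ by $T/T_a$ parallel arcs of period $T$ with bounds

$$[\ell_a+hT_a,\ u_a+hT_a+T-T_a],\qquad0\le h<T/T_a.$$

Given $\pi$, let $s\in[0,T_a)$ be congruent to $\pi_j-\pi_i-\ell_a$ modulo $T_a$. The periodic slacks of the new arcs are $s,s+T_a,\dots,s+T-T_a$ in some order. They are all feasible exactly if $s\le u_a-\ell_a$, and their sum is $sT/T_a$ plus a constant. So the image in question is the polytope of Theorem 18, up to scaling and translating coordinates. ◀

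## 5 Conclusion

The vertex theorem of [11] holds with one round of splits precisely for the tree-like sets $\mathcal T$ with $r(\mathcal T)\le1$. For the other tree-like sets, it is restored after exactly $r(\mathcal T)$ rounds in the worst case. Beyond these, neither sublinearly many rounds nor linear programs of polynomial size restore it, although cycles continue to characterize periodic tensions [10].

Our results concern the worst case, and they do not measure the quality of dual bounds on practical networks. We do not know whether the growth rates $\Omega(m)$ and $2^{\Omega(\sqrt m)}$ are best possible. It also remains open whether Theorem 18 extends to semidefinite relaxations.

## A Appendix

**Proof of Theorem 8.** The variables of the linear program are a probability distribution $\nu_a$ on $[\ell_a,u_a]\cap\mathbb Z$ for each arc $a$, and a probability distribution $\eta^d_{iv}$ on $\mathbb Z/d\mathbb Z$ for all $i,v\in V$ and $d\in\mathcal T^*$. We require $x_a=\sum_ss\,\nu_a(s)$, $\eta^d_{ii}(0)=1$, and

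$$|\eta^d_{iw}(t+s)-\eta^d_{iv}(t)|\le1-\nu_a(s)\tag{5}$$

for all $a=(v,w)\in A$, all $d\in\mathcal T^*$ dividing $T_a$, and all $i,s,t$. These are $O(m^2)$ constraints. Let $Q$ be the projection to $x$. A feasible tension with timetable $\pi$ gives a solution by point masses at $x_a$ and $\pi_v-\pi_i$. Hence $P_{\mathrm{IP}}\subseteq Q$.

Let $x^*$ be a vertex of $P_{\mathrm{IP}}$, and take any solution with $x=x^*$. We show by induction on $j$ that $\nu_a$ is the point mass at $x^*_a$ for all $a\in A_j$. For $j=0$, this holds because the mean of $\nu_a$ is one of the bounds.

Let $a=(i,w)\in A_{j+1}\setminus A_j$ and $d:=d_{j+1}(T_a)$. Applying (5) along the path from Theorem 7 shows that $\eta^d_{iw}$ is the point mass at $x^*_a\bmod d$. Applying (5) to $a$ with $t=0$ gives $\nu_a(s)\le\eta^d_{iw}(s)$. So $\nu_a$ is supported on $(x^*_a+d\mathbb Z)\cap[\ell_a,u_a]$. Its mean $x^*_a$ is the least or greatest element of this set, which completes the induction.

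If $x^*=(x'+x'')/2$ with $x',x''\in Q$, average two solutions projecting to $x'$ and $x''$. All $\nu_a$ of the average are point masses, so $x'=x''=x^*$. ◀

**Proof of Lemma 11.** Reduce all coefficients to $\{0,\dots,p-1\}$. In each congruence, replace each term $c\xi$ with short $\xi$ by a sum of $c$ new short variables in the bundle of $\xi$. Since $q\ge3$, these copies equal $\xi$ in every solution. The congruences now state that certain pairwise disjoint sets of variables sum to $0$ modulo $p$.

For each variable $e$, create two events and an arc $(i_e,j_e)$ of period $T$, with $g$ times the bounds of $e$. Its span is less than $gpq\le T$. Add the following fixed arcs:

- arcs of period $g$ from a new root to every other event,
- arcs $(i_e,i_f)$ and $(j_e,j_f)$ of period $gq$ for consecutive members $e,f$ of each bundle,
- an arc $(j_e,i_f)$ of period $gp$ for cyclically consecutive members $e,f$ of each congruence.

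Let $\iota$ give each copy the value of its original, multiply all values by $g$, and put $0$ on the fixed arcs. This map is linear and injective, and $\iota(B)\subseteq P_{\mathrm{LP}}$.

Let $\omega\in\Lambda$, extended to the copies. For each variable $e$, choose an integer $t_e\equiv0\pmod q$ that is congruent modulo $p$ to the sum of the variables preceding $e$ in its congruence. If $e$ occurs in no congruence, take $t_e=0$. The timetable with $\pi_{i_e}=gt_e$, $\pi_{j_e}=g(t_e+\omega_e)$ and value $0$ at the root shows that $\iota(\omega)\in L$.

Conversely, let $x$ be a feasible tension. The arcs of period $g$ imply that $g$ divides $x$. The arcs of period $gq$ imply the bundle constraints for $x/g$, and the arcs of period $gp$ imply the congruences. Hence $x\in\iota(\Lambda\cap B)$. ◀

**Proof of Lemma 14.** For $p=2$, the congruence $\xi\equiv\xi'\pmod 2$ suffices. For $p\ge3$, add short variables $\eta,\eta'$, impose $\eta\preceq\xi$ and $\eta'\preceq\xi$, and require

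$$\eta+\eta'\equiv\xi,\qquad\eta-\eta'\equiv\xi'\pmod p.$$

If $\xi=0$, then all new variables and $\xi'$ vanish. If $\xi=\pm1$, then one of $\eta,\eta'$ equals $\xi$ and the other is $0$, so $\xi'=\pm1$.

The standard values are $\eta=(\xi+\xi')/2$ and $\eta'=(\xi-\xi')/2$, together with $\xi-q\eta$ and $\xi-q\eta'$ for the two variables introduced by $\preceq$. For integers $\xi,\xi'$ of equal parity, they are integers and satisfy the constraints. For $|\xi|,|\xi'|\le1$, we have $|\eta|,|\eta'|\le1$, and the other two values have absolute value at most $(q/2-1)+q/2=q-1$. ◀
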